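# Convexity in the weights, before and after conjugation, characterizes the proximal averages of convex and saddle functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a rule that assigns a proper, lower semicontinuous, convex function to every finite weighted family of such functions on a real Banach space, and that assigns $f$ to the family consisting of $f$ alone. If the values of the resulting function and of its conjugate are convex in the weights, then the space is isomorphic to a Hilbert space, and the rule is the proximal average for a unique equivalent Hilbert norm. No associativity, monotonicity, continuity, or translation invariance is assumed. In particular, on a Hilbert space, the standard proximal average is the only self-dual rule that is convex in the weights. For proper and closed saddle functions on $\mathbb R^m\times\mathbb R^n$, the corresponding convexity property characterizes the proximal averages with quadratic saddle kernels. Among these, the self-dual ones are parametrized by the open unit ball of $n\times m$ matrices.

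## 1 Introduction

The two classical averages of convex functions, the arithmetic and the epigraphical, can both fail to be proper. The proximal average is always proper, and it commutes with conjugacy. It appeared in [5], building on the work of Moreau [14], and its basic theory is in [4]. Goebel [9] carried it over to saddle functions and proved that it commutes with partial conjugacy and with saddle conjugacy. The construction depends on a quadratic function that is first added and then subtracted. For averages built from other kernels, see [6] and [17]. One may ask whether the quadratic is only a convenience, and how many other self-dual averages there are.

The classical averages share an elementary property. At each point, the value of the average and the value of its conjugate are convex functions of the weights. The proximal average has this property too; see [12]. This paper proves the converse. An average with this property that is defined for all proper, lower semicontinuous, convex functions on a Banach space, and that stays in this class, is the proximal average for an equivalent Hilbert norm. Thus the inner product is produced by the average, and on a space not isomorphic to a Hilbert space no such average exists. On a Hilbert space, self-duality and convexity in the weights leave exactly one average.

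For saddle functions in finite dimensions, the answer is different. There are infinitely many averages with the convexity property that commute with saddle conjugacy. When both variables are scalar, their kernels are the rotated quadratic saddles that serve as an example in [9].

The closest earlier results are axiomatic descriptions of other operations. Means of numbers were characterized through associativity, monotonicity, and continuity in [13] and [15]. Conjugacy was characterized through order in [1]; for Banach spaces, see [11]. For classifications of operations on functions under covariance and continuity assumptions, see [8] and [10]. Here, properties of these kinds are conclusions. The proof starts from the Fenchel–Young inequality, which places a concave function of the weights below a convex one. A linear function is inserted between the two, and it is then identified as a Moreau envelope.

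## 2 Background

### 2.1 Proximal average for convex functions

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$, and let $\Gamma(X)$ be the set of proper, lower semicontinuous (lsc), convex functions on $X$. The conjugate of $f\in\Gamma(X)$ is $f^*(p)=\sup_x\{\langle p,x\rangle-f(x)\}$, and $f(x)=\sup_p\{\langle p,x\rangle-f^*(p)\}$. A finite-valued member of $\Gamma(X)$ is continuous and has a subgradient at every point; see [18]. We write $\delta_y$ for the indicator function of $\{y\}$, and $\ell_q=\langle q,\cdot\rangle$ for $q\in X^*$.

A *kernel* is a function $\kappa=\frac12\|\cdot\|^2$, where $\|\cdot\|$ is an equivalent norm on $X$ that comes from an inner product. When an inner product has been fixed, we identify $X^*$ with $X$ and write $j$ for the corresponding kernel. The *Moreau envelope* of $f\in\Gamma(X)$ is then $ef=f\,\#\,j$, where $\#$ denotes inf-convolution. By [14], every $u\in X$ can be written in exactly one way as $u=x+p$ with $p\in\partial f(x)$, and for this pair

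$$ef(x+p)=f(x)+j(p).\tag{1}$$

Let $\mathbf f=(f_1,\dots,f_r)$ with $f_i\in\Gamma(X)$, and let $\lambda_1,\dots,\lambda_r>0$ have sum $1$. With $\alpha\star f=\alpha f(\cdot/\alpha)$, the *proximal average with kernel* $\kappa$ is

$$\mathcal P_\kappa(\lambda,\mathbf f)=\lambda_1\star(f_1+\kappa)\,\#\cdots\#\,\lambda_r\star(f_r+\kappa)-\kappa .$$

The average with parameter $\mu$ in [4] and [9] corresponds to $\kappa=j/\mu$. The next result is in [4, Sections 5 and 6], applied in the inner product given by $\kappa$; see also [3, Chapter 14].

**Theorem 2.1** *The function $P=\mathcal P_\kappa(\lambda,\mathbf f)$ belongs to $\Gamma(X)$. It satisfies the following identities between finite-valued functions, and each of them determines $P$ within $\Gamma(X)$:*

$$(P+\kappa)^*=\sum\lambda_i(f_i+\kappa)^*,\qquad P\,\#\,\kappa=\sum\lambda_i\,(f_i\,\#\,\kappa).\tag{2}$$

*Moreover, $P^*=\mathcal P_{\kappa^*}(\lambda,\mathbf f^*)$, where $\mathbf f^*=(f_1^*,\dots,f_r^*)$.*

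The kernel can be recovered from the average, since

$$\mathcal P_\kappa\big((\tfrac12,\tfrac12),(\delta_y,\delta_{-y})\big)=\delta_0+\kappa(y).\tag{3}$$

### 2.2 Saddle functions

Saddle functions are considered on $\mathbb R^m\times\mathbb R^n$ with $m,n\ge1$. They are convex in the first variable and concave in the second. The facts below are in [16, Sections 33–37], and the terminology follows [9]. The *convex parent* and the *concave parent* of a proper and closed saddle function $h$ are

$$f(x,q)=\sup_y\{h(x,y)+\langle q,y\rangle\},\qquad g(p,y)=\inf_x\{h(x,y)-\langle p,x\rangle\},$$

and they satisfy $g=-f^*$. Saddle functions with the same parents form an equivalence class $[h]$. The map $[h]\mapsto f$ is a bijection from the set of these classes onto $\Gamma(\mathbb R^m\times\mathbb R^n)$. The greatest member of the class is $\overline h(x,y)=\inf_q\{f(x,q)-\langle y,q\rangle\}$.

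The conjugate class $[h^*]$ contains the function

$$h^*(v,w)=\sup_x\inf_y\{\langle v,x\rangle+\langle w,y\rangle-h(x,y)\},$$

which does not depend on the choice of $h$ in $[h]$. The convex parent of $[h^*]$ is $f^*\circ S$, where $S(x,q)=(x,-q)$.

The proximal average $\mathcal P^{\cup\cap}_{\mu,\eta}$ of saddle functions is defined in [9] by extremal convolution. By [9, Theorem 3.3], its convex parent is the proximal average of the convex parents, with kernel $(x,q)\mapsto j(x)/\mu+\eta j(q)$.

## 3 Characterization of the proximal average

Let $\mathcal W$ be the convex set of finitely supported probability measures on $\Gamma(X)$, and let $\varepsilon(f)$ be the unit mass at $f$. A weighted family $(\lambda,\mathbf f)$ is identified with $\nu=\sum\lambda_i\varepsilon(f_i)\in\mathcal W$. Thus the order of the functions is immaterial, equal functions may be merged, and functions with weight zero are ignored. The image of $\nu$ under conjugation is denoted by $\nu^*$.

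### 3.1 Definition and main results

**Definition 3.1** An *averaging rule* on $\Gamma(X)$ is a map $M:\mathcal W\to\Gamma(X)$ such that $M(\varepsilon(f))=f$ for all $f\in\Gamma(X)$. It is *convex in the weights* if $\nu\mapsto M(\nu)(x)$ is convex for every $x\in X$. It is *doubly convex* if, in addition, $\nu\mapsto M(\nu)^*(p)$ is convex for every $p\in X^*$.

**Theorem 3.2** *An averaging rule on $\Gamma(X)$ is doubly convex if and only if it equals $\mathcal P_\kappa$ for a kernel $\kappa$, which is then unique. In particular, a doubly convex averaging rule exists if and only if $X$ is isomorphic to a Hilbert space.*

The proof is in Section 3.3. Two consequences follow at once.

**Corollary 3.3** *Let $X$ be a Hilbert space. Then $\mathcal P_j$ is the only averaging rule that is convex in the weights and self-dual, in the sense that $M(\nu)^*=M(\nu^*)$ for all $\nu\in\mathcal W$.*

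**Proof.** The rule $\mathcal P_j$ has both properties by Theorems 2.1 and 3.2. Since $\nu\mapsto\nu^*$ is affine, any rule with both properties is doubly convex, and so equals some $\mathcal P_\kappa$. Self-duality and Theorem 2.1 give $\mathcal P_{\kappa^*}=\mathcal P_\kappa$, and (3) gives $\kappa^*=\kappa$. The positive definite operator $\nabla\kappa$ is then its own inverse, so it is the identity. □

Call an averaging rule *associative* if $M(\sum\lambda_i\nu_i)=M\big(\sum\lambda_i\varepsilon(M(\nu_i))\big)$ for all convex combinations, that is, if averages can be computed in groups.

**Corollary 3.4** *An associative averaging rule that satisfies*

$$M(\lambda,\mathbf f)\le\sum\lambda_if_i,\qquad M(\lambda,\mathbf f)^*\le\sum\lambda_if_i^*\tag{4}$$

*for all weighted families equals $\mathcal P_\kappa$ for a kernel $\kappa$.*

**Proof.** Applying (4) to the functions $f_i=M(\nu_i)$ shows that $M$ is doubly convex. □

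The second inequality in (4) says that $M$ lies above the closure of the epigraphical average. Every doubly convex rule satisfies (4), by Jensen's inequality. This will be used repeatedly.

We turn to saddle functions. A *saddle kernel* is a function

$$k(x,y)=\tfrac12\langle Ax,x\rangle+\langle Bx,y\rangle-\tfrac12\langle Cy,y\rangle,\tag{5}$$

where $A$ and $C$ are symmetric and positive definite, and $B$ is any $n\times m$ matrix. With it we associate

$$\kappa(x,q)=\tfrac12\langle Ax,x\rangle+\tfrac12\langle C^{-1}(q-Bx),q-Bx\rangle.\tag{6}$$

Completing the square shows that every kernel on $\mathbb R^m\times\mathbb R^n$ has the form (6) for exactly one triple $A,B,C$.

**Lemma 3.5** *Let $k$ be a saddle kernel, and let $[h_1],\dots,[h_r]$ be classes of proper and closed saddle functions with convex parents $f_1,\dots,f_r$. There is exactly one class $[H]$ of proper and closed saddle functions such that*

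$$(H+k)^*=\sum\lambda_i(h_i+k)^*.$$

*Its convex parent is $\mathcal P_\kappa(\lambda,\mathbf f)$, with $\kappa$ given by (6).*

**Proof.** Let $h$ have convex parent $f$. Since $-\overline h(x,\cdot)$ is the conjugate of $f(x,\cdot)$,

$$\sup_y\{\overline h(x,y)+\langle s,y\rangle-\tfrac12\langle Cy,y\rangle\}=\inf_q\{f(x,q)+\tfrac12\langle C^{-1}(q-s),q-s\rangle\}.$$

Both sides are $\infty$ if $f(x,\cdot)\equiv\infty$. Taking $s=Bx-w$ and expanding the square gives

$$(h+k)^*(v,w)=(f+\kappa)^*\big(v+B^TC^{-1}w,\,-C^{-1}w\big)-\tfrac12\langle C^{-1}w,w\rangle .$$

The linear change of variables is invertible. Hence the identity in the lemma is equivalent to the first identity in (2) for the convex parents. □

Denote this class by $\mathcal P_k^{\cup\cap}(\lambda,\mathbf h)$. For $k(x,y)=j(x)/\mu-j(y)/\eta$, it is the average $\mathcal P^{\cup\cap}_{\mu,\eta}$ of [9].

Averaging rules for saddle functions are defined as in Definition 3.1, with classes of proper and closed saddle functions in place of members of $\Gamma(X)$. Such a rule $M$ is *doubly convex* if, pointwise, the convex parent of $M(\nu)$ is convex in $\nu$ and the concave parent is concave in $\nu$. In the language of games, the worst-case loss of every fixed strategy of either player is convex in the weights, and remains so after linear terms are added to the averaged payoff.

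**Theorem 3.6** *Let $M$ be an averaging rule for saddle functions on $\mathbb R^m\times\mathbb R^n$.*

*(a) $M$ is doubly convex if and only if $M=\mathcal P_k^{\cup\cap}$ for a saddle kernel $k$, which is then unique.*

*(b) $M$ is doubly convex and commutes with saddle conjugacy if and only if $M=\mathcal P_k^{\cup\cap}$, where the matrix $B$ in (5) has operator norm less than $1$ and*

$$A=(I-B^TB)^{1/2},\qquad C=(I-BB^T)^{1/2}.$$

*(c) $M$ is doubly convex and commutes with all separate orthogonal changes of the variables $x$ and $y$ if and only if $M=\mathcal P^{\cup\cap}_{\mu,\eta}$ for some $\mu,\eta>0$.*

*(d) Let $N$ be an averaging rule on $\Gamma(\mathbb R^m\times\mathbb R^n)$ that is convex in the weights. Suppose that the parents of $M(\lambda,\mathbf h)$ are always $N(\lambda,\mathbf f)$ and $-N(\lambda,-\mathbf g)$, where $f_i$ and $g_i$ are the parents of $h_i$. Then $N=\mathcal P_j$ and $M=\mathcal P^{\cup\cap}_{1,1}$.*

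Part (d) is a converse to [9, Theorem 3.3] for $\mu=\eta=1$. For $m=n=1$, the kernels in part (b) are

$$k(x,y)=\tfrac12\cos2\alpha\,(x^2-y^2)+\sin2\alpha\;xy,\qquad |\alpha|<\pi/4 .$$

For $\alpha\geq 0$, these are the self-conjugate functions obtained in [9] by averaging $\frac12(x^2-y^2)$ and $xy$. Each of them defines a different self-dual average.

Three examples on $X=\mathbb R^n$ show the role of the hypotheses.

First, convexity in the weights alone is not enough. Let $b(p)=j(p)+|p|^4$ and, for distinct $f_i$, set

$$N(\lambda,\mathbf f)(x)=\sup_{p_i\in\operatorname{dom}f_i^*}\Big\{\sum\lambda_i\big(\langle p_i,x\rangle-f_i^*(p_i)-b(p_i)\big)+b\Big(\sum\lambda_ip_i\Big)\Big\}.$$

This is lsc and convex in $x$, and convex in $\lambda$. With $j$ in place of $b$, the formula gives $\mathcal P_j$. Since $b-j$ is convex, $N\le\mathcal P_j$, so $N(\lambda,\mathbf f)$ is proper. Thus $N$ is an averaging rule. It sends $\ell_q$ and $\ell_{-q}$, with equal weights, to the constant $-b(q)$, whereas $\mathcal P_\kappa$ gives $-\kappa^*(q)$.

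Second, self-duality alone is not enough. For distinct $f_i$, apply $\mathcal P_j$ with the weights $\lambda_i^2/\sum_l\lambda_l^2$ in place of $\lambda_i$.

Third, it is not enough that the sum $M(\nu)(x)+M(\nu)^*(p)$ be convex in $\nu$. If $\nu$ charges some of the functions $\delta_y$, let $N(\nu)=\delta_{\bar y}$, where $\bar y$ is the weighted mean of those points $y$. Otherwise let $N(\nu)=\mathcal P_j(\nu)$. In the first case the sum is $\infty$ for $x\ne\bar y$, and it takes the least possible value $\langle p,x\rangle$ for $x=\bar y$. It follows that the sum is convex in $\nu$. But $N$ sends $\delta_0$ and $\ell_0$, with equal weights, to $\delta_0$, whereas $\mathcal P_\kappa$ gives $\kappa$.

### 3.2 A key proposition

In this subsection, $M$ is a doubly convex averaging rule on $\Gamma(X)$. For $z=(x,p)\in X\times X^*$ and $\nu\in\mathcal W$, let

$$U_z(\nu)=M(\nu)(x),\qquad L_z(\nu)=\langle p,x\rangle-M(\nu)^*(p).$$

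Then $U_z:\mathcal W\to(-\infty,\infty]$ is convex and $L_z:\mathcal W\to[-\infty,\infty)$ is concave. Also $L_z(\nu)\le U_z(\nu)$, with equality exactly when $p\in\partial M(\nu)(x)$.

**Proposition 3.7** *The space $X$ has an equivalent Hilbert norm with the following property, in which $X^*$ is identified with $X$. For every $z=(x,p)$ there is a function $\varphi_z:\Gamma(X)\to\mathbb R$ such that*

$$L_z(\nu)\le\int\varphi_z\,d\nu\le U_z(\nu)\tag{7}$$

*for all $\nu\in\mathcal W$, and such that, for all $y,q\in X$,*

$$\varphi_z(\delta_y)=j(y-x)+\langle p,x-y\rangle,\qquad\varphi_z(\ell_q)=\langle q,x\rangle-j(q-p).\tag{8}$$

The proof uses four lemmas. The first describes the averages of the simplest functions.

**Lemma 3.8** *If $\nu=\sum\lambda_i\varepsilon(\delta_{y_i})$ and $\bar y=\sum\lambda_iy_i$, then $M(\nu)=\delta_{\bar y}+\gamma(\nu)$. If $\nu=\sum\lambda_i\varepsilon(\ell_{q_i})$ and $\bar q=\sum\lambda_iq_i$, then $M(\nu)=\ell_{\bar q}-\beta(\nu)$. The functions $\gamma$ and $\beta$ are finite and concave on the respective sets of measures.*

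**Proof.** In the first case, (4) gives $M(\nu)^*\le\langle\cdot,\bar y\rangle$, so $M(\nu)\ge\delta_{\bar y}$. Since $M(\nu)$ is proper, it has the stated form, and $\gamma(\nu)=-M(\nu)^*(0)$ is concave. In the second case, (4) shows that the convex function $M(\nu)-\ell_{\bar q}$ is bounded above on $X$. It is therefore constant, and $\beta(\nu)=-M(\nu)(0)$ is concave. □

Because $U_z$ and $L_z$ take infinite values, we first separate them on a part of $\mathcal W$ only.

**Lemma 3.9** *For every $z=(x,p)$ there are a set $\Gamma_z\subset\Gamma(X)$ and a function $\varphi_z:\Gamma_z\to\mathbb R$ such that (7) holds for all $\nu\in\mathcal W$ supported in $\Gamma_z$. Moreover:*

*(i) $\Gamma_z$ contains every $\delta_y$ and every $\ell_q$;*

*(ii) $f\in\Gamma_z$ if there are $g,g'\in\Gamma_z$ with*

$$U_z\big(\tfrac12\varepsilon(f)+\tfrac12\varepsilon(g)\big)<\infty,\qquad L_z\big(\tfrac12\varepsilon(f)+\tfrac12\varepsilon(g')\big)>-\infty;$$

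*(iii) $f\in\Gamma_z$ if $x\in\operatorname{dom}f$ and $p\in\operatorname{dom}f^*$.*

**Proof.** Write $U=U_z$, $L=L_z$, and $\nu_0=\varepsilon(\delta_x)$. Then $U(\nu_0)=L(\nu_0)=0$. Let $K$ be the set of signed measures that have a representation

$$\sigma=s(\nu-\nu'),\qquad s>0,\quad \nu,\nu'\in\mathcal W,\quad U(\nu)<\infty,\quad L(\nu')>-\infty .$$

Call $s(U(\nu)-L(\nu'))$ the cost of the representation, and let $\rho(\sigma)$ be the infimum of the costs.

Given representations of $\sigma_1$ and $\sigma_2$, form convex combinations with weights proportional to $s_1$ and $s_2$. This gives a representation of $\sigma_1+\sigma_2$. Since $U$ is convex and $L$ is concave, its cost is at most the sum of the two costs. Every representation of $0$ has $\nu=\nu'$, and so has nonnegative cost. Hence $K$ is a convex cone containing $0$, and $\rho$ is finite and sublinear on the vector space $V=K\cap(-K)$. By the Hahn–Banach theorem, there is a linear functional $\theta\le\rho$ on $V$. Set

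$$\Gamma_z=\{f:\varepsilon(f)-\nu_0\in V\},\qquad\varphi_z(f)=\theta(\varepsilon(f)-\nu_0).$$

If $\nu$ is supported in $\Gamma_z$, then $\nu-\nu_0\in V$ and $\int\varphi_z\,d\nu=\theta(\nu-\nu_0)$. The inequalities $\rho(\nu-\nu_0)\le U(\nu)$ and $\rho(\nu_0-\nu)\le-L(\nu)$ now give (7).

To prove (i), note that $\nu_0-\varepsilon(\delta_y)\in K$. With $y'=2x-y$, Lemma 3.8 shows that also

$$\varepsilon(\delta_y)-\nu_0=2\Big[\big(\tfrac12\varepsilon(\delta_y)+\tfrac12\varepsilon(\delta_{y'})\big)-\big(\tfrac12\nu_0+\tfrac12\varepsilon(\delta_{y'})\big)\Big]\in K .$$

So $\delta_y\in\Gamma_z$. Both $U$ and $L$ are finite at $\varepsilon(\ell_p)$, so $\ell_p\in\Gamma_z$. Next, $\varepsilon(\ell_q)-\varepsilon(\ell_p)\in K$. With $q'=2p-q$, Lemma 3.8 shows that also

$$\varepsilon(\ell_p)-\varepsilon(\ell_q)=2\Big[\big(\tfrac12\varepsilon(\ell_p)+\tfrac12\varepsilon(\ell_{q'})\big)-\big(\tfrac12\varepsilon(\ell_q)+\tfrac12\varepsilon(\ell_{q'})\big)\Big]\in K .$$

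So $\ell_q\in\Gamma_z$.

In (ii), denote the two measures by $\nu$ and $\nu'$. Then

$$\varepsilon(f)-\nu_0=2(\nu-\nu_0)-(\varepsilon(g)-\nu_0),\qquad \nu_0-\varepsilon(f)=2(\nu_0-\nu')+(\varepsilon(g')-\nu_0),$$

and both belong to $K+V\subset K$. Finally, (iii) follows from (ii) with $g=g'=\delta_x$. □

Fix such a $\varphi_z$ for every $z$. No regularity in $z$ is assumed. Define

$$D_z(y)=\varphi_z(\delta_y)-\langle p,x-y\rangle,\qquad E_z(q)=\langle q,x\rangle-\varphi_z(\ell_q).$$

Applying (7) to unit masses gives

$$D_z\ge0,\quad D_z(x)=0,\qquad E_z\ge0,\quad E_z(p)=0.\tag{9}$$

Let $c=D_{(0,0)}$ and $b=E_{(0,0)}$. In the next two lemmas, the words "affine", "linear", and "quadratic" are meant algebraically, with no continuity implied.

**Lemma 3.10** *For every $z$, the functions $D_z-c$ and $E_z-b$ are affine. The functions $c$ and $b$ are convex.*

**Proof.** Identify measures carried by the functions $\delta_y$ with finitely supported measures on $X$. If $\nu$ has barycenter $x$, then $L_z(\nu)=U_z(\nu)=\gamma(\nu)$ for every $z=(x,p)$. By (7),

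$$\gamma(\nu)=\int D_z\,d\nu.\tag{10}$$

Let $z=(x,p)$ and $z'=(x',p')$. Let $\sigma$ be a finitely supported signed measure on $X$ with zero mass and zero first moment. Choose finitely supported probability measures $\nu^0$ and $\nu^1$ that charge every point of the support of $\sigma$ and have barycenters $2x-x'$ and $2x'-x$. Then $\nu^s=(1-s)\nu^0+s\nu^1$ has barycenter $x$ at $s=\frac13$ and $x'$ at $s=\frac23$.

For a small $\tau_0>0$, the function $(s,\tau)\mapsto\gamma(\nu^s+\tau\sigma)$ is defined and concave on $[0,1]\times[-\tau_0,\tau_0]$. Adding $\tau\sigma$ does not move the barycenter. So, by (10), this function has the form $g(s)+\tau a(s)$, where $g$ is concave and

$$a(\tfrac13)=\int D_z\,d\sigma,\qquad a(\tfrac23)=\int D_{z'}\,d\sigma .$$

Let $[s-d,s+d]\subset[\frac13,\frac23]$. Concavity along the two diagonals of $[s-d,s+d]\times[-\tau_0,\tau_0]$ gives

$$\tau_0\,|a(s+d)-a(s-d)|\le2g(s)-g(s+d)-g(s-d)\le d\,\big(g_+'(s-d)-g_+'(s+d)\big).$$

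Sum this over a partition of $[\frac13,\frac23]$ into intervals of length $2d$. The right side telescopes, and letting $d\to0$ yields $a(\frac13)=a(\frac23)$.

Thus $D_z-D_{z'}$ has integral zero against every such $\sigma$, which means that it is affine. By (9), the affine function $c-D_z$ lies below $c$ and agrees with it at $x$. Since $x$ is arbitrary, $c$ is convex.

If $\nu$ is carried by the functions $\ell_q$ and has barycenter $p$, then $L_z(\nu)=U_z(\nu)=\langle p,x\rangle-\beta(\nu)$. Hence $\beta(\nu)=\int E_z\,d\nu$, and the same argument applies to $E_z$. □

So $D_z$ and $E_z$ are Bregman distances. We next show that they are convex in the base point. On a whole space, this forces them to be quadratic. For a study of this convexity property in the smooth case, see [2].

**Lemma 3.11** *The functions $c$ and $b$ are quadratic forms, and for every $z=(x,p)$,*

$$D_z(y)=c(y-x),\qquad E_z(q)=b(q-p).$$

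**Proof.** For $0<t<1$, let $F_t=M\big(t\varepsilon(\delta_y)+(1-t)\varepsilon(\ell_q)\big)$. For every $z=(x,p)$, (7) reads

$$F_t(x)\ge tD_z(y)-(1-t)E_z(q)+t\langle p,x-y\rangle+(1-t)\langle q,x\rangle,\tag{11}$$

$$F_t^*(p)\ge(1-t)E_z(q)-tD_z(y)+t\langle p,y\rangle+(1-t)\langle p-q,x\rangle.\tag{12}$$

Take $q=0$. Use (11) with $p=0$. In (12), discard the nonnegative term involving $E_z$ and take the conjugate in $p$. This gives

$$F_t(x)\ge tD_{(x,0)}(y),\qquad F_t\big((1-t)x+ty\big)\le t\sup_pD_{(x,p)}(y).\tag{13}$$

By Lemma 3.10 and (9), we have $D_z(y)=c(y)-c(x)-\xi_z(y-x)$, where the linear functional $\xi_z$ is a subgradient of $c$ at $x$. Fix $v\in X$. Let $\omega(s)=c(y+sv)$ and, for $s>0$,

$$\vartheta_\pm(s)=\omega(0)-\omega(s)+s\,\omega'_\pm(s).$$

If $x=y+sv$, then $\vartheta_-(s)\le D_{(x,p)}(y)\le\vartheta_+(s)$ for every $p$. So (13) yields

$$\vartheta_-(s)\le\frac{F_t(y+sv)}t\le\vartheta_+\Big(\frac s{1-t}\Big).$$

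Let $\psi_y=\limsup_{t\downarrow0}F_t/t$. This is a nonnegative convex function. Since $\vartheta_+$ is right-continuous,

$$\vartheta_-(s)\le\psi_y(y+sv)\le\vartheta_+(s).$$

In particular, $\psi_y$ is finite, and so it is continuous along lines. Now $\vartheta_-(s')\to\vartheta_+(s)$ as $s'\downarrow s$, and $\vartheta_+(s')\to\vartheta_-(s)$ as $s'\uparrow s$. Therefore $\vartheta_-(s)=\psi_y(y+sv)=\vartheta_+(s)$.

Since $y$ and $v$ are arbitrary, $c$ is differentiable along every line. Hence $\xi_z$ is the directional derivative of $c$ at $x$, which we denote by $\xi(x,\cdot)$. We have also shown that, for every $y$, the function

$$x\mapsto\psi_y(x)=c(y)-c(x)+\xi(x,x)-\xi(x,y)$$

is convex. Replace $y$ by $sy$, drop the constant $c(sy)$, divide by $|s|$, and let $s\to\pm\infty$. It follows that $\xi(\cdot,y)$ is both concave and convex. Since $c$ has a minimum at $0$, we have $\xi(0,\cdot)=0$. Thus $\xi$ is bilinear, and

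$$c(x)=\int_0^1\xi(sx,x)\,ds=\tfrac12\xi(x,x).$$

Differentiating this identity shows that $\xi$ is symmetric, and then $D_z(y)=c(y-x)$.

For $b$, take $y=0$, let $q$ be arbitrary, and write $t'=1-t$. Use (12) with $x=0$. In (11), discard the term involving $D_z$ and take the conjugate in $x$. This gives

$$F_t^*(p)\ge t'E_{(0,p)}(q),\qquad F_t^*\big((1-t')p+t'q\big)\le t'\sup_xE_{(x,p)}(q).\tag{14}$$

These inequalities have the same form as (13). The preceding argument, applied on $X^*$ to the convex functions $F_t^*/t'$ as $t'\downarrow0$, proves the assertions about $b$. □

**Proof of Proposition 3.7.** Let $F=M\big(\frac12\varepsilon(\delta_0)+\frac12\varepsilon(\ell_0)\big)$. By (13), (14), and Lemma 3.11,

$$\tfrac12c\le F\le2c,\qquad\tfrac12b\le F^*\le2b .$$

So $F$ and $F^*$ are finite, and therefore continuous. It follows that $c$ and $b$ are bounded near the origin. By homogeneity, $c\le R\|\cdot\|^2$ and $b\le R\|\cdot\|^2$ for some $R>0$, in the norms of $X$ and $X^*$. Conjugating $F^*\le2R\|\cdot\|^2$ gives $2c\ge F\ge\|\cdot\|^2/(8R)$. Thus $\sqrt{2c}$ is an equivalent Hilbert norm. We use it to identify $X^*$ with $X$, so that $c=j$.

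Inequalities (11) and (12) now read

$$2F(x)\ge j(x)+\langle p,x\rangle-b(p),\qquad2F^*(p)\ge b(p)+\langle p,x\rangle-j(x).$$

They hold for all $x$ and $p$, and both are equalities when $p\in\partial F(x)$. Given $x$, choose such a $p$. The second equality shows that $x$ maximizes $\langle p,\cdot\rangle-j$, so $p=x$. The first then shows that $s\mapsto s\langle x,x\rangle-s^2b(x)$ is maximal at $s=1$. Hence $b=j$, and (8) holds.

It remains to show that $\Gamma_z=\Gamma(X)$ for every $z$. Given $f\in\Gamma(X)$, choose $x_0\in\operatorname{dom}f$ and $p_0\in\operatorname{dom}f^*$, and set

$$\nu_f=\tfrac12\varepsilon(f)+\tfrac12\varepsilon(\ell_{p_0}),\qquad\nu_f'=\tfrac12\varepsilon(f)+\tfrac12\varepsilon(\delta_{x_0}).\tag{15}$$

By (4), $M(\nu_f)^*(p)\ge\frac12f^*(2p-p_0)$. Since $\operatorname{dom}f^*$ is convex, it contains $\operatorname{dom}M(\nu_f)^*$. For $p\in\operatorname{dom}f^*$ and $z=(x_0,p)$, Lemma 3.9 gives $f\in\Gamma_z$ and $\varphi_z(f)\le f(x_0)$. So (7) and (8) yield

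$$M(\nu_f)^*(p)\ge\langle p,x_0\rangle-\tfrac12f(x_0)-\tfrac12\langle p_0,x_0\rangle+\tfrac12j(p-p_0).$$

For all other $p$, the left side is $\infty$. Thus the inequality holds everywhere, and $M(\nu_f)$ is finite-valued.

Similarly, (4) gives $M(\nu_f')(x)\ge\frac12f(2x-x_0)$, so $\operatorname{dom}M(\nu_f')\subset\operatorname{dom}f$. For $x\in\operatorname{dom}f$, use $z=(x,p_0)$ to obtain

$$M(\nu_f')(x)\ge\tfrac12\big(\langle p_0,x\rangle-f^*(p_0)\big)+\tfrac12\langle p_0,x-x_0\rangle+\tfrac12j(x-x_0).$$

Again this holds everywhere, and $M(\nu_f')^*$ is finite-valued.

Hence $U_z(\nu_f)<\infty$ and $L_z(\nu_f')>-\infty$ for every $z$. By Lemma 3.9 (ii), $f\in\Gamma_z$. □

### 3.3 Proof of Theorems 3.2 and 3.6

**Proof of Theorem 3.2.** By (2), $\mathcal P_\kappa$ is an averaging rule. For $P=\mathcal P_\kappa(\lambda,\mathbf f)$, conjugating the identities in (2) gives

$$P+\kappa=\Big(\sum\lambda_i(f_i+\kappa)^*\Big)^*,\qquad P^*+\kappa^*=\Big(\sum\lambda_i(f_i\,\#\,\kappa)\Big)^* .$$

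At each point, the right sides are suprema of affine functions of the weights. So $\mathcal P_\kappa$ is doubly convex. The kernel is unique by (3).

Conversely, let $M$ be doubly convex, and take the inner product and the functions $\varphi_z$ from Proposition 3.7. We claim that, for all $f\in\Gamma(X)$ and all $z=(x,p)$,

$$\varphi_z(f)+j(p)=ef(x+p).\tag{16}$$

Fix $f$ and let $\nu_f$ be as in (15), so that $M(\nu_f)$ is finite-valued. For $a\in X$, set

$$\nu^a=\tfrac12\nu_f+\tfrac12\varepsilon(\ell_{2a}),\qquad G_a=M(\nu^a)+2j(a),\qquad\alpha_z=\int\varphi_z\,d\nu^0 .$$

By convexity in the weights, each $G_a$ is finite-valued, and so it has subgradients everywhere. By (8),

$$\int\varphi_z\,d\nu^a+2j(a)=\alpha_z+\langle a,x+p\rangle .$$

Therefore (7) gives, for all $a$ and all $z=(x,p)$,

$$G_a(x)\ge\alpha_z+\langle a,x+p\rangle,\quad\text{with equality if }p\in\partial G_a(x).\tag{17}$$

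In particular, if $p\in\partial G_a(x)$, then $x+p$ is a subgradient at $a$ of the function $a'\mapsto G_{a'}(x)$. This is a transport equation, which we now solve.

Fix $x$ and $a$, and let $\Phi(s,t)=G_{sa}(x+ta)$ for $(s,t)\in\mathbb R^2$. For $p\in\partial G_{sa}(x+ta)$ and all $s',t'$,

$$\Phi(s',t)\ge\Phi(s,t)+(s'-s)\langle a,x+ta+p\rangle,\qquad\Phi(s,t')\ge\Phi(s,t)+(t'-t)\langle a,p\rangle .$$

Thus $\Phi$ is finite and convex in each variable separately. It is therefore locally Lipschitz; see [7, Theorem 2.31]. Wherever $\Phi$ is differentiable, the two inequalities give $\partial_s\Phi=\partial_t\Phi+\langle a,x+ta\rangle$. So the locally Lipschitz function

$$\Psi(s,t)=\Phi(s,t)-s\langle a,x+ta\rangle-s^2j(a)$$

satisfies $\partial_s\Psi=\partial_t\Psi$ almost everywhere. By mollification, $\Psi$ depends only on $s+t$. The equality $\Psi(1,0)=\Psi(0,1)$ says that

$$G_a(x)=G_0(x+a)+\langle a,x\rangle+j(a).\tag{18}$$

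Now let $z=(x,p)$ be arbitrary and put $u=x+p$. Choose $\hat x$ with $u-\hat x\in\partial G_0(\hat x)$, and let $a=\hat x-x$. By (18), $\partial G_a(x)=\partial G_0(\hat x)+a$, and this set contains $p$. So equality holds in (17). Since $p-a=u-\hat x$, (18) and (1) give

$$\alpha_z+j(p)=G_0(\hat x)+j(a)-\langle a,p\rangle+j(p)=G_0(\hat x)+j(u-\hat x)=eG_0(u).$$

On the other hand, $\alpha_z=\frac14\varphi_z(f)+\frac14\varphi_z(\ell_{p_0})+\frac12\varphi_z(\ell_0)$, and (8) gives $\varphi_z(\ell_q)+j(p)=\langle q,u\rangle-j(q)$. It follows that $\varphi_z(f)+j(p)$ depends on $z$ only through $u$.

We may therefore compute this quantity at the decomposition $u=x+p$ with $p\in\partial f(x)$. There, (7) applied to $\varepsilon(f)$ gives $\varphi_z(f)=f(x)$, and (16) follows from (1).

Finally, let $\nu=\sum\lambda_i\varepsilon(f_i)$ and $u\in X$. Write $u=x+p$ with $p\in\partial M(\nu)(x)$. Both inequalities in (7) are then equalities. By (1) and (16),

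$$eM(\nu)(u)=M(\nu)(x)+j(p)=\sum\lambda_i\big(\varphi_z(f_i)+j(p)\big)=\sum\lambda_i\,ef_i(u).$$

By Theorem 2.1, $M(\nu)=\mathcal P_j(\lambda,\mathbf f)$, where $j$ is the kernel supplied by Proposition 3.7. □

**Proof of Theorem 3.6.** Passing to convex parents turns $M$ into an averaging rule $\widehat M$ on $\Gamma(\mathbb R^m\times\mathbb R^n)$. The concave parent is the negative of the conjugate of the convex parent, so $M$ is doubly convex exactly when $\widehat M$ is. Part (a) follows from Theorem 3.2 and Lemma 3.5.

For an invertible linear map $T$, the definition of the proximal average gives

$$\mathcal P_\kappa(\lambda,\mathbf f)\circ T=\mathcal P_{\kappa\circ T}(\lambda,\mathbf f\circ T).\tag{19}$$

Saddle conjugacy acts on convex parents by $f\mapsto f^*\circ S$. By Theorem 2.1, (19), and (3), the rule $\mathcal P_\kappa$ commutes with this map if and only if $\kappa^*\circ S=\kappa$. The convex parent of $k$ is $\kappa\circ S$, so the convex parent of $k^*$ is $\kappa^*$. The condition is therefore $k^*=k$. The Hessians of $k$ and $k^*$ are inverse to each other, so this means

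$$A^2+B^TB=I,\qquad C^2+BB^T=I,\qquad BA=CB .$$

For positive definite $A$ and $C$, the first two equations are equivalent to the conditions in (b). They imply the third, because $B(I-B^TB)^{1/2}=(I-BB^T)^{1/2}B$. This proves (b).

Let $T(x,y)=(T_1x,T_2y)$ with $T_1$ and $T_2$ orthogonal. The convex parent of $h\circ T$ is $f\circ T$. By (19) and (3), $\mathcal P_\kappa$ commutes with all these substitutions if and only if $\kappa\circ T=\kappa$ for all such $T$. This holds exactly when $\kappa(x,q)=j(x)/\mu+\eta j(q)$ for some $\mu,\eta>0$, which proves (c).

In (d), the relation $g=-f^*$ between parents gives $N(\lambda,\mathbf f)^*=N(\lambda,\mathbf f^*)$ for every weighted family. By Corollary 3.3, $N=\mathcal P_j$, and hence $M=\mathcal P^{\cup\cap}_{1,1}$. □
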